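# MEMORY, MONITORING, AND THE LEARNING OF COMPETITIVE PRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pricing algorithms that condition on a summary of past market signals may fail to learn the static Nash equilibrium. This paper finds the exact amount of memory at which such failure becomes possible. Consider a symmetric Bertrand game in which the score of the public signal ranges over $[-r,r]$. Actor-critic learners can learn static Nash under every $K$-state variable and every discount factor if and only if $r\le C\sin(\pi/(K-1))$, where $K\ge3$ and $C$ is an explicit market constant. I also give a condition under which static Nash is learned with probability one from every initial policy. It requires a monitoring sensitivity of order at most $\max\{1/K,\sqrt{1-\delta}\}$, where $\delta$ is the discount factor, and this order cannot be improved.

**JEL classification.** C62, C73, D43, D83.

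**Keywords.** Algorithmic Pricing, Reinforcement Learning, Imperfect Monitoring, Finite Memory.

Simulations and market evidence suggest that pricing algorithms can sustain prices above the competitive level (Calvano et al. 2020, Assad et al. 2024). A regulator can respond by limiting the quality of the data an algorithm receives, or the amount it stores. She is unlikely to control how the designer turns data into a stored state. Which limits keep the competitive outcome learnable, whatever the designer does?

Possnig 2025 provides the framework for this question. His algorithms observe a finite state variable driven by a public signal, whose density $g(a;P)$ depends on a price index $P$. His central result on Bertrand competition, Theorem 3, states that static Nash is learned with positive probability if $\sup_a|\partial_Pg|$ is below a cutoff, and is not learned if $\inf_a|\partial_Pg|$ is above it.

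Three issues remain. The cutoff is known only up to a factor that depends on the state variable and the discount factor. The two conditions do not meet: $\partial_Pg$ integrates to zero, so the second never holds when $\partial_Pg$ is continuous on an interval. And a positive probability of learning static Nash may be a very small one.

I first find the exact cutoff for the class of all state variables with $K$ values. The right measure of sensitivity is the range of the score $\partial_P\log g$. If this range is $[-r,r]$ and $K\ge3$, then static Nash is learnable under all such state variables and all discount factors if and only if

$$r\le C\sin\frac{\pi}{K-1}.$$

In a duopoly with strategic complements, $C$ is precisely Possnig's elasticity index. The underlying criterion covers any number of firms, asymmetric payoffs, asymmetric score ranges, and unequal stepsizes.

Next, I replace positive probability by probability one. In markets where own-price effects dominate, if sensitivity is below an explicit multiple of $\max\{1/K,\sqrt{1-\delta}\}$, learning converges to static Nash from every initial policy. Collusive equilibria and cycles are both excluded. For every $K\geq 3$ and $\delta\ge1/2$, a converse shows that the order is sharp.

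Finally, I show that the critical number of states for gradient learners is within one of that for best response learners, and I compute the least data restriction that keeps static Nash learnable.

## Related Literature

The closest work is Possnig 2025.[^1] The model, the reduced form of the algorithms, and the linearization at static Nash are his. I use one more derivative than he does, compact price sets, and a bounded score. The contributions here are the exact location of the eigenvalues of that linearization over all $K$-state variables, and the global analysis.

Other theories of algorithmic collusion mostly treat finite action sets. Banchio and Mantegazza 2022 study memoryless learners. Ashkenazi-Golan et al. 2024 prove local convergence to strict finite-state equilibria and deduce folk theorems. Wang and Wu 2026 and Liu, Xu, and Zhao 2026 obtain collusion with memory through stochastic stability. These results concern which outcomes can be reached or selected, rather than a memory threshold for learning competition.

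In repeated games, Abreu, Milgrom, and Pearce 1991 show the importance of extreme likelihood ratios. Sugaya and Wolitzky 2023 bound equilibrium incentives by comparing signal informativeness with $1-\delta$. The term $\sqrt{1-\delta}$ below is a counterpart of their variance bound for learning paths, which need not consist of equilibria. The norm I use for it is modeled on the BMO norms in Tevzadze 2008. The step from a contraction to almost sure convergence follows Tsitsiklis 1994.

The extremal state variables are the counters of Hellman and Cover 1970, whose bound for finite-memory testing also features the number $K-1$. Spanning trees were applied to finite-memory inference by Leighton and Rivest 1986, and relative perturbation bounds for stationary distributions appear in O'Cinneide 1993. Showing that a sum is nonzero by confining its terms to a sector is a familiar device for partition functions (Barvinok 2016).

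[^1]: Theorem numbers refer to the version of July 28, 2025. A revision circulates as Possnig 2026, of which I have seen only the abstract.

## I. The Learning Environment

### I.A. Payoffs and State Variables

Each of $N\ge2$ firms chooses a price $p_i$ in a compact interval $Y_i$. Expected profits $\pi_i$ are $\mathcal C^3$ on $Y=\times_iY_i$, and the discount factor is $\delta\in(0,1)$. After prices are set, a public signal $a$ is drawn from a compact interval $\Omega$ with density $g(a;P)>0$, where $P=\sum_ip_i$. Write $\partial_j$ for $\partial/\partial p_j$.

**Assumption 1.**

1. *There is an interior $p^*\in Y$ such that $p_i^*$ uniquely maximizes $\pi_i(\cdot,p^*_{-i})$ and $\partial_{ii}\pi_i(p^*)<0$ for all $i$.*
2. *The map $P\mapsto g(\cdot;P)$ is $\mathcal C^3$ into $L^1(\Omega)$, and*
$$\varepsilon=\sup_P\operatorname*{ess\,sup}_a\frac{|\partial_Pg(a;P)|}{g(a;P)}<\infty.$$
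3. *The score at Nash, $\ell(a)=\partial_Pg(a;P^*)/g(a;P^*)$, is not almost everywhere zero.*

The score has mean zero under $g(\cdot;P^*)$. Its essential infimum and supremum therefore satisfy $\underline\ell<0<\bar\ell$.

A *$K$-state variable* is a measurable rule $s'=f(s,a)$ on $\{1,\dots,K\}$ whose transition probabilities

$$T_{ss'}(P)=\int\mathbf 1\{f(s,a)=s'\}\,g(a;P)\,da$$

define an irreducible, aperiodic chain. Since $g>0$, this requirement does not depend on prices. These are Possnig's payoff-relevant state variables. Note that $|T'_{ss'}(P)|\le\varepsilon T_{ss'}(P)$.

A policy of firm $i$ is a vector $\rho_i\in Y_i^K$. The profile $\rho^*$ plays $p^*$ in every state. Given a profile $\rho$, let $T(\rho)$ and $T'(\rho)$ be the matrices whose rows $s$ are evaluated at $P(s)=\sum_i\rho_i(s)$. Define

$$Z(\rho)=(I-\delta T(\rho))^{-1},\qquad R(\rho)=\delta T'(\rho)Z(\rho).$$

Fix an initial state $s_0$. Firm $i$'s payoff is $W^i(\rho)=\sum_sZ_{s_0s}(\rho)\pi_i(\rho(s))$.

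I call $R$ the *incentive matrix*. Its entry $(s,s')$ is the effect of a one-time price increase in state $s$ on discounted future visits to $s'$. Its rows sum to zero. Matrices written without an argument are evaluated at $\rho^*$.

### I.B. Updating Rules

Policies evolve according to

$$\rho_{i,n+1}=\Pi_i\left[\rho_{i,n}+\alpha_n^i\left(F^i(\rho_n)+e^i_{n+1}+M^i_{n+1}\right)\right],\tag{1}$$

where $\Pi_i$ projects onto $Y_i^K$, $e$ is a vanishing bias, and $M$ is martingale noise. An *actor-critic Q (ACQ) learner* has $F^i(\rho)=BR^i(\rho_{-i})-\rho_i$, where $BR^i$ is any measurable selection of maximizers of $W^i(\cdot,\rho_{-i})$. A *gradient learner* has $F^i=\partial W^i/\partial\rho_i$.

Appendix A gives the conditions on stepsizes and errors. The local results concern *regular* learners, also defined there. These have stepsizes $\alpha_n^i=k_in^{-\gamma}$, have unbiased and nondegenerate noise, and are able to reach any neighborhood of $\rho^*$.

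Say that $\rho^*$ is *learned* on the event $\{\rho_n\to\rho^*\}$. A matrix is *stable* if all its eigenvalues have negative real part, and *unstable* if some eigenvalue has positive real part.

## II. Long Run Behavior: General Results

Define the $N\times N$ matrices

$$H_{ij}=\partial_{ij}\pi_i(p^*),\qquad E_{ij}=\partial_j\pi_i(p^*),\qquad A=\operatorname{diag}(k_i/|H_{ii}|).$$

The eigenvalues of the linearized ACQ dynamics at $\rho^*$ are those of $A(H+\mu E)$, as $\mu$ runs through the eigenvalues of $R$ (Lemma 2). The task is thus to find which $\mu$ a designer can produce with $K$ states.

**Definition 1.** *Let $J=(-\bar\ell,-\underline\ell)$. For nonreal $\mu$, let*

$$\theta(\mu)=\left|\arg\frac{\mu+\bar\ell}{\mu+\underline\ell}\right|\in(0,\pi)$$

*be the angle under which $J$ is seen from $\mu$. For real $\mu\notin J$, put $\theta(\mu)=0$. For $K\ge2$, define*

$$\Lambda_K=J\cup\{\mu\notin\mathbb R:(K-1)\theta(\mu)>\pi\}.$$

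Thus $\Lambda_2=J$. For $K\ge3$, the inscribed angle theorem shows that $\Lambda_K$ is a union of two open discs with common chord $J$. The discs coincide when $K=3$.

**Proposition 1.** *Let $K\ge2$.*

1. *For every $K$-state variable and every $\delta$, all eigenvalues of $R$ lie in $\Lambda_K$.*
2. *For every $\mu\in\Lambda_K$, there is a $K$-state variable for which an eigenvalue of $R$ tends to $\mu$ as $\delta\to1$.*

**Theorem 1.** *Consider regular ACQ learners and $K\ge2$.*

1. *If $A(H+\mu E)$ is stable for all $\mu\in\Lambda_K$, then $\rho^*$ is learned with positive probability under every $K$-state variable and every $\delta$.*
2. *If $A(H+\mu E)$ is unstable for some $\mu\in\Lambda_K$, then there is a $K$-state variable under which $\rho^*$ is learned with probability zero for all $\delta$ close to one.*
3. *If $K\ge3$ and the memoryless dynamics are stable, that is, $AH$ is stable, then one of these two cases applies.*

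**Proof Sketch of Theorem 1.** Complete proofs are in Appendix B. The theorem rests on Proposition 1. A nonzero $\mu$ is an eigenvalue of $R$ exactly when $\det(I-\delta(T+T'/\mu))=0$. This determinant is a sum over forests on the state space. A forest has at most $K-1$ edges, and each edge contributes a factor from a sector of opening $\theta(\mu)$. The terms can cancel only if $(K-1)\theta(\mu)>\pi$. Conversely, a counter that moves only on extreme signals uses the whole available angle, and its holding times can be tuned to produce cancellation.

A global result needs a global restriction on the stage game. I use dominance of own-price effects, which holds for instance in the linear differentiated duopoly.

**Assumption 2.** *For every $i$, with extrema taken over $Y$,*

$$h_i:=\min(-\partial_{ii}\pi_i)>b_i:=\sum_{j\ne i}\max|\partial_{ij}\pi_i|.$$

Let $L_i=\sum_j\max|\partial_j\pi_i|$, and let $D$ be the sum of the lengths of the $Y_i$. Define $\eta_0>0$ by

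$$2\eta_0e^{2D\eta_0}=\min_i\frac{h_i-b_i}{L_i}.\tag{2}$$

This constant depends on the stage game alone.

**Theorem 2.** *Under Assumption 2, suppose that*

$$\varepsilon<\eta_0\max\left\{\frac1K,\sqrt{1-\delta}\right\}.$$

*Then, under every $K$-state variable, $\rho^*$ is the only equilibrium in policies, and ACQ learners learn it with probability one from every initial profile. If $\varepsilon<\eta_0/K$, the same holds for any mixture of ACQ and gradient learners.*

Learners need not be regular here. Best responses may be discontinuous, and the firms' stepsizes may be of different orders.

**Proof Sketch of Theorem 2.** The obvious bound on $R(\rho)$ in the maximum norm is of order $\varepsilon/(1-\delta)$, which is too large. I construct two other norms. In the first, $R(\rho)$ has size of order $K\varepsilon$, and in the second, of order $\varepsilon/\sqrt{1-\delta}$. Each norm works for all profiles at once, so the learners' targets contract toward $\rho^*$ along any learning path.

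## III. Bertrand Competition

In Sections III.A to III.D, firms are symmetric at $p^*$. That is, $H_{ii}=\pi_{11}$, and $H_{ij}=\pi_{12}$ and $E_{ij}=\pi_2$ for $j\ne i$. Assume $\pi_2>0$ and $(N-1)|\pi_{12}|<|\pi_{11}|$. Define the positive constants

$$C_+=\frac{|\pi_{11}|-(N-1)\pi_{12}}{(N-1)\pi_2},\qquad C_-=\frac{|\pi_{11}|+\pi_{12}}{\pi_2}.$$

For $N=2$, $C_+$ is the elasticity index in Theorem 3(3) of Possnig 2025.

### III.A. The Exact Threshold

Let

$$r=\frac{\bar\ell-\underline\ell}2,\qquad m=\frac{\bar\ell+\underline\ell}2,\qquad C=\min\{C_++m,\;C_--m\}.$$

With a symmetric score range and $\pi_{12}\ge0$, this is just $C=C_+$. Put $\sigma_2=1$, and $\sigma_K=\sin(\pi/(K-1))$ for $K\ge3$.

**Theorem 3.** *Consider regular ACQ learners and $K\ge2$.*

1. *If $r\le C\sigma_K$, then $\rho^*$ is learned with positive probability under every $K$-state variable, every $\delta$, and all stepsize constants $k_i$.*
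2. *If $r>C\sigma_K$ and stepsizes are equal, then there is a $K$-state variable under which $\rho^*$ is learned with probability zero for all $\delta$ close to one.*

*Hence, with equal stepsizes, the least number of states that can prevent the learning of $\rho^*$ is*

$$K^*=\begin{cases}2&\text{if }r>C,\\[4pt]\left\lfloor\dfrac{\pi}{\arcsin(r/C)}\right\rfloor+2&\text{if }r\le C.\end{cases}$$

Every monitoring technology falls into one of the two cases, including those on the boundary. Only the two extreme values of the score matter. A third state is no more dangerous than the second, while for large $K$ each further bit of memory roughly halves the admissible sensitivity.

A converse has to select the state variable. If $f(s,a)$ does not depend on $s$, the rows of $R$ coincide and sum to zero. Then $R^2=0$, and $\rho^*$ is stable at any sensitivity. Possnig 2023 notes the analogous fact for Cournot competition.

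**Example 1.** Let $\pi_i=p_i(3-2p_i+p_j)$ on $[0,3/2]^2$, and let $g(a;P)=\frac12[1+0.3a(P-2)]$ on $[-1,1]$. Then $p^*=(1,1)$, $C=3$ and $r=0.3$, so $K^*=33$. No design with five bits of memory destabilizes static Nash at any discount factor. Some design with 33 states does so for patient firms.

### III.B. A Given Discount Factor

Theorem 3 treats all discount factors together. The next result fixes $\delta$, and uses the average sensitivity $\varepsilon_1=\int|\partial_Pg(a;P^*)|\,da$.

**Theorem 4.** *Let $K\ge3$ and $\tau=\sqrt{(\delta\cos(\pi/K))^{-2}-1}$. If*

$$\varepsilon_1>8C_+\tau\max\{1,2\tau\},$$

*then there is a $K$-state variable under which regular ACQ learners with equal stepsizes learn $\rho^*$ with probability zero. For $\delta\ge1/2$, it suffices that $\varepsilon_1>500\,C_+\max\{1/K,\sqrt{1-\delta}\}$.*

Take any family of technologies on which $\varepsilon/\varepsilon_1$ is bounded, such as Example 1 with $0.3$ replaced by smaller coefficients. By Theorems 2 and 4, the worst-case probability of learning static Nash falls from one to zero at sensitivity of order $\max\{1/K,\sqrt{1-\delta}\}$.

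### III.C. Gradient Learners

Gradient learners adjust faster in states that are visited more often. Their linearization is therefore not, in general, a scalar multiple of the ACQ linearization. The critical memory is nevertheless almost the same.

**Proposition 2.** *Let $r<C$, and consider regular gradient learners with equal stepsizes.*

1. *If $K\le K^*-2$, then $\rho^*$ is learned with positive probability under every $K$-state variable and every $\delta$.*
2. *If $K\ge K^*+1$, then there is a $K$-state variable under which $\rho^*$ is learned with probability zero for all $\delta$ close to one.*

### III.D. Implications for Policy

**Data restrictions.** Possnig models a data restriction as a garbling of the signal. Suppose that with probability $\beta$ the signal is replaced by an independent draw from $g(\cdot;P^*)$. This multiplies the score by $1-\beta$. For $m=0$, Theorem 3 shows that the least garbling that keeps $\rho^*$ learnable by ACQ learners, for all $K$-state variables and all $\delta$, is

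$$\beta_K=\max\{0,\;1-C\sigma_K/r\}.$$

Since $\beta_K\to1$, a partial restriction on data gives such a guarantee only when memory is also capped.

**Competing software providers.** Firms that buy different software may learn at different speeds. Under the condition of Theorem 2 this does not affect the long run outcome. This includes stepsizes of different orders, a case Possnig leaves open.

### III.E. Extension to Fluctuating Demand

Let profits also depend on an observed demand state $s_D$. Suppose it follows an irreducible, aperiodic chain with $K_D$ values, independently of prices and signals. Policies condition on $(s,s_D)$, and $\rho^*$ plays the static equilibrium $p^*(s_D)$.

**Corollary 1.** *Suppose Assumption 1 holds at every $s_D$, and Assumption 2 holds with all extrema, including those in $L_i$, also taken over $s_D$. Then Theorem 2 holds with $KK_D$ in place of $K$ in its bounds on $\varepsilon$.*

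## IV. Conclusion

Whether static Nash is learnable under every design and discount factor depends on the market, the extreme values of the score, and the number of states. Theorems 1 and 3 give the exact relation among them. Theorem 2 gives a guarantee with probability one whose order is sharp.

Two questions remain open. At a given discount factor, and for convergence with probability one, the threshold is determined here only up to constants. Also, failure to learn static Nash does not by itself establish collusion, and the profits earned just above the threshold are not characterized.

## Appendix A. Conditions on the Algorithms

All processes in (1) are adapted to a filtration $(\mathcal F_n)$. The following is maintained throughout.

**Assumption 3.** *Stepsizes are positive and deterministic, with $\sum_n\alpha_n^i=\infty$ and $\sum_n(\alpha_n^i)^2<\infty$. The bias satisfies $e_n\to0$ almost surely. The noise satisfies $\mathbb E[M_{n+1}\mid\mathcal F_n]=0$, and $\mathbb E[|M_{n+1}|^2\mid\mathcal F_n]$ is bounded by a constant.*

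**Definition 2.** *Learners are regular if, in addition:*

1. *$\alpha_n^i=k_in^{-\gamma}$ with $k_i>0$ and $\gamma\in(1/2,1]$.*
2. *$e_n=0$, the noise is uniformly bounded, and there is $c>0$ such that $\mathbb E[(v\cdot M_{n+1})^+\mid\mathcal F_n]\ge c$ for all $n$ and all unit vectors $v$.*
3. *For every neighborhood $U$ of $\rho^*$, $\mathbb P[\rho_n\in U]>0$ for infinitely many $n$.*

Condition (3) is necessary for learning $\rho^*$ with positive probability, and it is not used in the negative results. It holds, for example, if the initial profile has full support and the noise is independent and uniform on a ball around zero.

The next lemma is standard. It plays the role of Theorems 1 and 2 in Possnig 2025.

**Lemma 1.** *Let learners be regular, and let $\tilde F=(k_iF^i)_i$ be $\mathcal C^2$ near $\rho^*$ with $\tilde F(\rho^*)=0$. Then $\rho^*$ is learned with positive probability if the Jacobian of $\tilde F$ at $\rho^*$ is stable, and with probability zero if it is unstable.*

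*Proof.* Near $\rho^*$, the projection is inactive for large $n$. Put $x_n=\rho_n-\rho^*$.

In the stable case, the Lyapunov equation gives a positive definite quadratic form $\mathcal L$ and constants $c',t>0$ such that, for large $n$ and $\mathcal L(x_n)<t$,

$$\mathbb E[\mathcal L(x_{n+1})\mid\mathcal F_n]\le\mathcal L(x_n)-n^{-\gamma}|x_n|^2+c'n^{-2\gamma}.$$

Choose a large $n_0$ with $c'\sum_{n\ge n_0}n^{-2\gamma}<t/4$ and $\mathbb P[\mathcal L(x_{n_0})<t/4]>0$, and condition on the latter event. The process $\mathcal L(x_n)+c'\sum_{k\ge n}k^{-2\gamma}$, stopped when $\mathcal L(x_n)\ge t$, is a nonnegative supermartingale. With probability at least $1/2$ it is never stopped. On that event, $\mathcal L(x_n)$ converges and $\sum n^{-\gamma}|x_n|^2<\infty$ almost surely, so $x_n\to0$.

For the unstable case, I use Theorem 1 of Pemantle 1990. It concerns a recursion $x_{n+1}=x_n+n^{-\gamma}(\tilde F(x_n)+\xi_{n+1})$ with a $\mathcal C^2$ field and martingale noise as in Definition 2(2). It states that the recursion converges with probability zero to a given zero of $\tilde F$ whose Jacobian is unstable. Scaling the noise by the $k_i$ preserves these conditions. Extend $\tilde F$ from a small ball around $\rho^*$ to a compactly supported $\mathcal C^2$ field. For each $n_0$, apply the theorem to the unprojected recursion started at $\rho_{n_0}$ with the same noise. A path of (1) that converges to $\rho^*$ eventually coincides with one of these countably many recursions. ∎

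## Appendix B. Proofs

Define vectors $u_i(\rho),\varphi_i(\rho)\in\mathbb R^K$ by

$$u_i(\rho)(s)=\pi_i(\rho(s))-\pi_i(p^*),\qquad\varphi_i(\rho)(s)=\partial_i\pi_i(\rho(s))+(R(\rho)u_i(\rho))(s).$$

Differentiating the matrix inverse gives

$$\frac{\partial Z_{s_0s'}(\rho)}{\partial P(s)}=Z_{s_0s}(\rho)R_{ss'}(\rho).\tag{3}$$

Since $R(\rho)\mathbf 1=0$, it follows that

$$\frac{\partial W^i(\rho)}{\partial\rho_i(s)}=Z_{s_0s}(\rho)\,\varphi_i(\rho)(s).\tag{4}$$

Let $d_s(\rho)=(1-\delta)Z_{s_0s}(\rho)$. By irreducibility, $d(\rho)$ is a strictly positive probability vector. Write $d=d(\rho^*)$.

**Lemma 2.** *Both learning fields vanish at $\rho^*$ and are $\mathcal C^2$ near it. For ACQ learners, the Jacobian of $\tilde F$ is $AH\otimes I+AE\otimes R$. Its eigenvalues are those of $A(H+\mu E)$ for $\mu\in\operatorname{eig}(R)$. For gradient learners with equal stepsizes, the Jacobian is a positive multiple of $H\otimes\operatorname{diag}(d)+E\otimes\operatorname{diag}(d)R$.*

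*Proof.* The map $\varphi_i$ is $\mathcal C^2$ and vanishes at $\rho^*$. Since $u_i(\rho^*)=0$, its derivative in $\rho_j$ there is $H_{ij}I+E_{ij}R$. With (4), this proves the claim for gradient learners.

The unique best response to $\rho^*_{-i}$ is $\rho_i^*$. By the maximum theorem, all best responses to nearby profiles are close to $\rho_i^*$. They are therefore interior and solve $\varphi_i=0$. As $E_{ii}=0$, the own derivative of $\varphi_i$ is $H_{ii}I$, which is invertible. The implicit function theorem makes $BR^i$ locally unique and $\mathcal C^2$, with derivative $(H_{ij}I+E_{ij}R)/|H_{ii}|$ in $\rho_j$. The claim on eigenvalues follows by triangularizing $R$. ∎

### B.A. Proof of Proposition 1

For $z\in\mathbb C^K$, let

$$\Phi_\delta(z)=\det\big(I-\delta(T+\operatorname{diag}(z)T')\big)=\det(I-\operatorname{diag}(z)R)\det(I-\delta T).\tag{5}$$

For nonzero $\mu_1,\dots,\mu_K$, the matrix $R-\operatorname{diag}(\mu_s)$ is thus singular exactly when $\Phi_\delta(1/\mu_1,\dots,1/\mu_K)=0$.

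A *forest* is a set of directed edges between distinct states that has no cycle and at most one edge leaving each state. It has at most $K-1$ edges. If it has exactly $K-1$, it is a spanning tree, and its root is the state with no outgoing edge. The matrix-forest theorem (Chaiken 1982) is the polynomial identity

$$\det(I-\delta Q)=\sum_{\text{forests }\mathcal T}(1-\delta)^{K-|\mathcal T|}\,\delta^{|\mathcal T|}\prod_{(s,s')\in\mathcal T}Q_{ss'},\tag{6}$$

valid for every complex matrix $Q$ whose rows sum to one.

**Lemma 3.** *Let $\mu_1,\dots,\mu_K\notin J$. Then $R-\operatorname{diag}(\mu_s)$ is invertible in each of the following cases:*

1. *All $\mu_s$ equal $\mu$, and $(K-1)\theta(\mu)\le\pi$.*
2. *$\sum_s\theta(\mu_s)\le\pi$.*

*Proof.* Since $0\in J$, each $\mu_s$ is nonzero. Write $T'_{ss'}=T_{ss'}l_{ss'}$, where $l_{ss'}\in[\underline\ell,\bar\ell]$ is the mean score given the transition, and is set to zero if $T_{ss'}=0$. Apply (6) to $Q_{ss'}=T_{ss'}(1+l_{ss'}/\mu_s)$.

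If $\mu_s$ is real, the entries in row $s$ are nonnegative. Otherwise the points $1+l/\mu_s$, $l\in[\underline\ell,\bar\ell]$, form a segment that meets the real axis only at $1$. Their arguments fill an interval of length $\theta(\mu_s)$ with zero in its interior.

Each term of (6) uses at most $K-1$ entries, and at most one from each row. In either case of the lemma, all terms therefore lie in a closed sector of opening at most $\pi$. This sector is the nonnegative real axis, or contains the positive real axis in its interior. Rotate its bisector onto the positive real axis. All terms then have nonnegative real part, and the term $(1-\delta)^K$ of the empty forest has positive real part. Hence the sum is nonzero. ∎

Case (1) proves part (1) of the proposition. Part (2) uses the following construction.

**The counter.** Let $G$ be the signal distribution at $P^*$. For small $\eta>0$, the sets $\Omega_+=\{\ell>\bar\ell-\eta\}$ and $\Omega_-=\{\ell<\underline\ell+\eta\}$ are disjoint and have positive probability. Their mean scores $l_+>0>l_-$ tend to $\bar\ell$ and $\underline\ell$ as $\eta\to0$.

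Lyapunov's convexity theorem states that a finite-dimensional atomless vector measure has convex range. Applied to $(G,\ell G)$, it gives subsets of $\Omega_\pm$ with any sufficiently small probability and the same mean scores $l_\pm$.

Take weights $\nu_1,\dots,\nu_K>0$ and a small $c_0>0$. From $s<K$, move to $s+1$ on such a subset of $\Omega_+$ with probability $c_0/\nu_s$. From $s>1$, move to $s-1$ on such a subset of $\Omega_-$ with probability $c_0/\nu_s$. Otherwise stay. This is a $K$-state variable, and its stationary distribution at $\rho^*$ is proportional to $\nu$.

The transition graph has exactly one spanning tree for each root. By (6), as $\delta\to1$, the function $\Phi_\delta(z)/(1-\delta)$ converges locally uniformly to a positive multiple of

$$\Psi(z)=\sum_{s=1}^K\nu_s\prod_{k<s}(1+z_kl_+)\prod_{k>s}(1+z_kl_-).\tag{7}$$

**Choice of weights.** Zero is always an eigenvalue of $R$, so let $\mu\in\Lambda_K\setminus\{0\}$. Put $\omega=(\mu+l_+)/(\mu+l_-)$. I claim that, for small $\eta$, there are positive weights with

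$$\sum_{s=1}^K\nu_s\omega^{s-1}=0.\tag{8}$$

If $\mu\in J$, then $\omega<0$ for small $\eta$, and the claim is clear. Otherwise $\pi/(K-1)<|\arg\omega|<\pi$ for small $\eta$. The arguments of $1,\omega,\dots,\omega^{K-1}$ then advance by steps smaller than $\pi$, and by more than $\pi$ in total. These points lie in no closed half-plane bounded by a line through zero. So zero is interior to their convex hull, which gives (8).

With these weights, the polynomial $\zeta\mapsto\Psi(\zeta,\dots,\zeta)$ vanishes at $1/\mu$ and is positive at zero. By Hurwitz's theorem, $\Phi_\delta(\zeta,\dots,\zeta)$ has a zero $\zeta_\delta\to1/\mu$ as $\delta\to1$. By (5), $1/\zeta_\delta$ is an eigenvalue of $R$. ∎

### B.B. Proof of Theorem 1

Parts (1) and (2) follow from Proposition 1, Lemmas 1 and 2, and continuity of eigenvalues.

For part (3), let $\chi(\lambda,\mu)=\det(\lambda I-A(H+\mu E))$. If case (1) fails, then $\chi(\lambda_0,\mu_0)=0$ for some $\mu_0\in\Lambda_K$ and some $\lambda_0$ with $\operatorname{Re}\lambda_0\ge0$. Stability of $AH$ gives $\chi(\lambda_0,0)\ne0$, so $\chi(\lambda_0,\cdot)$ is not the zero polynomial. Since $\Lambda_K$ is open, Hurwitz's theorem gives a zero of $\chi(\lambda_0+t,\cdot)$ in $\Lambda_K$ for small $t>0$. Thus case (2) applies. ∎

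### B.C. Proof of Theorem 2 and Corollary 1

Absolute values, products and inequalities of vectors are taken coordinatewise. A norm on $\mathbb R^K$ is *monotone* if $|x|\le|y|$ implies $\|x\|\le\|y\|$. Consider the monotone norms

$$\|x\|_{(1)}=\max_sd_s|x(s)|,\qquad\|x\|_{(2)}=\sup_{\sigma,s}\Big[(1-\delta)\big(Z(\sigma)x^2\big)(s)\Big]^{1/2},$$

where $\sigma$ ranges over all policy profiles. Put $\Gamma(\eta)=2\eta e^{2D\eta}$.

**Lemma 4.** *For every profile $\rho$, the induced operator norms satisfy*

$$\|R(\rho)\|_{(1)}\le\Gamma(K\varepsilon),\qquad\|R(\rho)\|_{(2)}\le\Gamma\big(\varepsilon/\sqrt{1-\delta}\big).$$

*Proof. First norm.* The vector $d(\rho)$ is the stationary distribution of the chain $Q$ that follows $T(\rho)$ with probability $\delta$ and otherwise jumps to $s_0$. The Markov chain tree theorem (see Leighton and Rivest 1986) gives $d_s(\rho)=t_s(\rho)/\sum_kt_k(\rho)$. Here $t_s$ is the sum, over spanning trees rooted at $s$, of the product of the entries of $Q$ along the tree.

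Each nonzero entry in row $k$ of $Q$ has logarithmic derivative in $P(k)$ at most $\varepsilon$ in absolute value. A tree uses at most one entry from that row. Hence $|\partial\log t_s/\partial P(k)|\le\varepsilon$, which implies

$$\left|\frac{\partial\log d_s(\rho)}{\partial P(k)}\right|\le2\varepsilon,\qquad e^{-KD\varepsilon}\le\frac{t_s(\rho)}{t_s(\rho^*)}\le e^{KD\varepsilon}.$$

By (3),

$$|R_{ks}(\rho)|\le2\varepsilon\frac{d_s(\rho)}{d_k(\rho)}\le2\varepsilon e^{2KD\varepsilon}\frac{d_s}{d_k}.$$

Multiplying by $d_k|x(s)|$ and summing over $s$ proves the first bound.

*Second norm.* Let $\|u\|_{(2)}=1$ and $V=Z(\rho)u$. Jensen's inequality gives $|V|\le1/(1-\delta)$. Fix a profile $\sigma$, and let $w(s)$ be $\delta$ times the standard deviation of $V$ under row $s$ of $T(\sigma)$.

For any feasible $P$, the row $T'_{s\cdot}(P)$ sums to zero, $|T'_{ss'}(P)|\le\varepsilon T_{ss'}(P)$, and $T_{ss'}(P)\le e^{D\varepsilon}T_{ss'}(\sigma)$. Centering $V$ at its mean under row $s$ of $T(\sigma)$ and applying Cauchy–Schwarz gives

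$$|\delta T'_{s\cdot}(P)V|\le\bar\varepsilon w(s),\qquad\text{where }\bar\varepsilon=\varepsilon e^{D\varepsilon/2}.\tag{9}$$

In particular, $|R(\rho)u|\le\bar\varepsilon w$. Now put

$$\tilde u=V-\delta T(\sigma)V=u+\delta(T(\rho)-T(\sigma))V.$$

Integrating (9) over $P$ gives $|\tilde u|\le|u|+D\bar\varepsilon w$. Moreover,

$$w^2=\delta^2T(\sigma)V^2-(V-\tilde u)^2\le-(I-\delta T(\sigma))V^2+2V\tilde u.$$

Average this inequality using any row of the stochastic matrix $(1-\delta)Z(\sigma)$, and let $X^2$ be the resulting average of $w^2$, with $X\ge0$. The first term on the right has nonpositive average. Therefore

$$X^2\le\frac{2(1+D\bar\varepsilon X)}{1-\delta},\qquad\text{so}\qquad X\le\sqrt{\frac2{1-\delta}}+\frac{2D\bar\varepsilon}{1-\delta}.$$

This bound is independent of $\sigma$ and of the row. With $\eta=\varepsilon/\sqrt{1-\delta}\ge\varepsilon$, it yields

$$\|R(\rho)u\|_{(2)}\le e^{D\eta}\big(\sqrt2\,\eta+2D\eta^2\big)\le\Gamma(\eta).\qquad∎$$

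**Step 1: Targets contract.** Use the first norm if $K\varepsilon<\eta_0$, and the second otherwise. Let $\Gamma$ be the corresponding bound in Lemma 4. By (2),

$$\kappa=\max_i\frac{b_i+\Gamma L_i}{h_i}<1.$$

For profiles, write $\|\rho-\rho^*\|=\max_j\|\rho_j-\rho_j^*\|$. Monotonicity of the norm gives $\|u_i(\rho)\|\le L_i\|\rho-\rho^*\|$. Expanding $\partial_i\pi_i$ around $p^*$, first in the own price and then in the others, gives

$$\varphi_i(\rho)(s)=-\tilde h_s(\rho_i(s)-p_i^*)+\psi(s),\qquad\|\psi\|\le\kappa h_i\|\rho-\rho^*\|,\tag{10}$$

where $h_i\le\tilde h_s\le\max|\partial_{ii}\pi_i|$.

Let $\hat\rho_i$ be any best response to $\rho_{-i}$. By (4) and optimality, $\varphi_i(\hat\rho_i,\rho_{-i})(s)\,(\hat\rho_i(s)-p_i^*)\ge0$ for all $s$, including at boundary prices. Applying (10) at $(\hat\rho_i,\rho_{-i})$ gives $h_i|\hat\rho_i-\rho_i^*|\le|\psi|$. Hence $\|\hat\rho_i-\rho_i^*\|\le\kappa\max\{\|\hat\rho_i-\rho_i^*\|,\|\rho-\rho^*\|\}$, and so

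$$\|\hat\rho_i-\rho_i^*\|\le\kappa\|\rho-\rho^*\|.$$

This proves uniqueness of equilibrium. It also shows that both learning rules have the form

$$F^i(\rho)(s)=c_s\big[v(s)-(\rho_i(s)-p_i^*)\big],\qquad\|v\|\le\kappa\|\rho-\rho^*\|.\tag{11}$$

For ACQ learners, $c_s=1$ and $v=\hat\rho_i-\rho_i^*$. For gradient learners, $c_s=Z_{s_0s}(\rho)\tilde h_s$ and $v(s)=\psi(s)/\tilde h_s$. By compactness, $c_s$ is bounded above and away from zero.

**Step 2: Errors are negligible.** I use the following elementary fact. If $\lambda_n\in(0,1]$, $\sum\lambda_n=\infty$, and

$$q_{n+1}\le\max\{(1-\lambda_n)q_n+\lambda_nq'_n,\;q''_n\},$$

then $\limsup q_n\le\max\{\limsup q'_n,\limsup q''_n\}$.

Fix a coordinate $(i,s)$ and put $x_n=\rho_{i,n}(s)-p_i^*$. Let $c_n$ and $v_n$ be the corresponding terms of (11) at $\rho_n$, and let $\lambda_n=\alpha_n^ic_n$. Then $\lambda_n\in(0,1]$ from some $n_0$ on, and $\sum\lambda_n=\infty$. By the martingale convergence theorem, $\xi_n=\sum_{k\ge n}\alpha_k^iM^i_{k+1}(s)$ is well defined and tends to zero almost surely. Put $z_n=x_n+\xi_n$.

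Without projection, $z_{n+1}$ would equal

$$(1-\lambda_n)z_n+\lambda_n\big(v_n+\xi_n+e^i_{n+1}(s)/c_n\big).$$

The projection moves $x_{n+1}$ toward zero without passing it. So $z_{n+1}$ lies between this expression and $\xi_{n+1}$. Define $y_{n_0}=0$ and $y_{n+1}=(1-\lambda_n)y_n+\lambda_n|v_n|$. Since $y_{n+1}\ge0$,

$$|z_{n+1}|-y_{n+1}\le\max\{(1-\lambda_n)(|z_n|-y_n)+\lambda_no(1),\;o(1)\}.$$

The elementary fact gives $|x_n|\le y_n+o(1)$ almost surely.

**Step 3: Convergence.** Let $X=\limsup\|\rho_n-\rho^*\|$, which is finite. Collect firm $i$'s sequences $y_n$ into a vector $y_{i,n}$. For an ACQ learner, $\lambda_n$ does not depend on the state, so

$$\|y_{i,n+1}\|\le(1-\lambda_n)\|y_{i,n}\|+\lambda_n\kappa\|\rho_n-\rho^*\|.$$

For a gradient learner the first norm is in use, and the same inequality holds for each weighted coordinate $d_sy_{i,n}(s)$. In both cases $\limsup\|y_{i,n}\|\le\kappa X$. Step 2 and monotonicity give $X\le\kappa X$, so $X=0$. This proves Theorem 2.

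For Corollary 1, work with the product chain, which is irreducible, and set $u_i(\rho)(s,s_D)=\pi_i(\rho(s,s_D),s_D)-\pi_i(p^*(s_D),s_D)$. The matrix $Z(\rho)$ maps functions of $s_D$ alone to such functions, and $T'(\rho)$ annihilates them. Thus (4) still holds. The rest of the proof uses only irreducibility and $|T'_{ss'}|\le\varepsilon T_{ss'}$, and applies unchanged. ∎

### B.D. Proof of Theorem 3

The real symmetric matrices $H$ and $E$ are diagonalized together by the vector $\mathbf 1$ and its orthogonal complement. The eigenvalues of $H+\mu E$ are

$$(N-1)\pi_2(\mu-C_+)\qquad\text{and}\qquad-\pi_2(\mu+C_-).\tag{12}$$

Suppose $-C_-<\operatorname{Re}\mu<C_+$. Then $H+(\operatorname{Re}\mu)E$ is negative definite. If $A(H+\mu E)x=\lambda x$ with $x\neq0$, then

$$(\operatorname{Re}\lambda)\,\bar x^\top A^{-1}x=\bar x^\top\big(H+(\operatorname{Re}\mu)E\big)x<0.$$

So $A(H+\mu E)$ is stable for all $k_i$. If instead $\operatorname{Re}\mu\notin[-C_-,C_+]$ and stepsizes are equal, it is unstable by (12).

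For $0<\vartheta\le\pi/2$, the inscribed angle theorem shows that $J\cup\{\mu\notin\mathbb R:\theta(\mu)>\vartheta\}$ is the union of the open discs with centers $-m\pm\mathrm ir\cot\vartheta$ and radius $r/\sin\vartheta$. The real parts of its points fill the interval

$$\left(-m-\frac r{\sin\vartheta},\;-m+\frac r{\sin\vartheta}\right).\tag{13}$$

Hence the real parts of $\Lambda_K$ fill $(-m-r/\sigma_K,\,-m+r/\sigma_K)$. This also holds for $K=2$. If $r\le C\sigma_K$, this interval lies in $(-C_-,C_+)$. Otherwise it contains a point outside $[-C_-,C_+]$. Theorem 1 now gives both parts.

Finally, let $r\le C$ and $\theta^*=\arcsin(r/C)$. Then $r>C\sigma_K$ is equivalent to $(K-1)\theta^*>\pi$, which gives the formula for $K^*$. ∎

### B.E. Proof of Theorem 4

Put $t=\min\{\tau,1/2\}$ and $q=(1-t)/2\in[1/4,1/2)$. The range of $(G,\ell G)$ is convex and contains $(0,0)$, $(1,0)$ and $(G(\ell>0),\varepsilon_1/2)$. Hence there is a set $\Omega_0$ with $G(\Omega_0)=q$ and

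$$q':=\int_{\Omega_0}\ell\,dG\ge q\varepsilon_1/2\ge\varepsilon_1/8.$$

Let $f(s,a)=\min\{s+1,K\}$ on $\Omega_0$, and $f(s,a)=\max\{s-1,1\}$ elsewhere. This is a $K$-state variable. For $\zeta\in\mathbb C$, the matrix $T+\zeta T'$ has the same form as $T$, with $q$ replaced by $q_\zeta=q+\zeta q'$.

On the differences $x(s+1)-x(s)$, this matrix acts as a tridiagonal matrix of order $K-1$, with zero diagonal and constant off-diagonal entries $q_\zeta$ and $1-q_\zeta$. It therefore has the eigenvalues

$$2\sqrt{q_\zeta(1-q_\zeta)}\,\cos(k\pi/K),\qquad k=1,\dots,K-1.$$

Choose $\zeta=(t+\mathrm i\tau)/(2q')$. Then $4q_\zeta(1-q_\zeta)=1+\tau^2$, and the eigenvalue for $k=1$ equals $1/\delta$. By (5), $\mu=1/\zeta$ is an eigenvalue of $R$. It satisfies

$$\operatorname{Re}\mu=\frac{2q't}{t^2+\tau^2}\ge\frac{\varepsilon_1t}{8\tau^2}=\frac{\varepsilon_1}{8\tau\max\{1,2\tau\}}>C_+.$$

The first claim follows from (12) and Lemmas 1 and 2.

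For $\delta\ge1/2$ and $K\ge3$, we have $\tau^2\le15$ and

$$\tau^2=\tan^2\frac\pi K+\frac{1-\delta^2}{\delta^2\cos^2(\pi/K)}\le\frac{27}{K^2}+32(1-\delta).$$

Thus $8\tau\max\{1,2\tau\}\le16\sqrt{15\cdot59}\,\max\{1/K,\sqrt{1-\delta}\}$, and $16\sqrt{15\cdot59}<500$. ∎

### B.F. Proof of Proposition 2

By Lemma 2 and the diagonalization behind (12), the Jacobian splits into positive multiples of $\operatorname{diag}(d)(R/c-I)$, for $c=C_+$ and $c=-C_-$. A number $\lambda$ is an eigenvalue of this matrix exactly when $R-\operatorname{diag}(\mu_s)$ is singular, where

$$\mu_s=c(1+\lambda/d_s).\tag{14}$$

*Part (1).* Here $K\theta^*\le\pi$. If $\operatorname{Re}\lambda\ge0$, then $\operatorname{Re}\mu_s\notin(-C_-,C_+)$ for every $s$. By (13) with $\vartheta=\theta^*$, we get $\mu_s\notin J$ and $\theta(\mu_s)\le\theta^*$. Lemma 3(2) shows that $\lambda$ is not an eigenvalue. The Jacobian is stable, and Lemma 1 applies.

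*Part (2).* Here $\vartheta=\pi/(K-2)<\theta^*$, so $r/\sin\vartheta>C$. Take $l_\pm$ as in the construction of the counter. Consider the arc in the upper half-plane from which $[-l_+,-l_-]$ is seen under angle $\vartheta$. For $l_\pm$ close enough to the extreme scores, its leftmost or rightmost point $\mu$ has real part outside $[-C_-,C_+]$. Write $\mu=c(1+\zeta_0)$, with $c\in\{C_+,-C_-\}$ and $\operatorname{Re}\zeta_0>0$.

The number $\omega=(\mu+l_+)/(\mu+l_-)$ satisfies $\omega^{K-2}<0$. Also $1+l_\pm/c>0$, because $r<C$. For $t>0$, use the counter with the positive weights

$$\nu_1=1,\qquad\nu_2=\dots=\nu_{K-1}=t,\qquad\nu_K=-\frac{1+l_-/c}{(1+l_+/c)\,\omega^{K-2}}.$$

Set $\lambda=t\zeta/\sum_s\nu_s$ in (14), with $\operatorname{Re}\zeta>0$. As $\delta\to1$, $d$ tends to $\nu/\sum_s\nu_s$, so $\mu_s\to c(1+t\zeta/\nu_s)$. Let $\Psi_t(\zeta)$ be (7) evaluated at the reciprocals of these limits. As $t\to0$, $\Psi_t$ converges locally uniformly on $\operatorname{Re}\zeta>0$ to

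$$\left(1+\frac{l_-}c\right)\left(1+\frac{l_-}{c(1+\zeta)}\right)^{K-2}+\nu_K\left(1+\frac{l_+}c\right)\left(1+\frac{l_+}{c(1+\zeta)}\right)^{K-2}.$$

This function vanishes at $\zeta_0$ and is positive for real $\zeta>0$. By Hurwitz's theorem, $\Psi_t$ has an isolated zero in the right half-plane for some small $t$. Fix that $t$.

As $\delta\to1$, the function $\Phi_\delta(1/\mu_1,\dots,1/\mu_K)/(1-\delta)$ converges locally uniformly in $\zeta$ to a positive multiple of $\Psi_t$. A second application of Hurwitz's theorem gives a zero with $\operatorname{Re}\zeta>0$ for all $\delta$ close to one. The Jacobian is then unstable, and Lemma 1 applies. ∎
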